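# A DICED WATERMELON ALGORITHM FOR BILEVEL INTEGER LINEAR PROGRAMMING WITH EXPONENT LINEAR IN THE DIMENSION FOR MOST LOWER LEVEL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu proved that their watermelon algorithm solves every bilevel integer linear programming (BILP) instance in finitely many steps, without bounding the number of steps. This paper gives a bound in terms of a lattice invariant of the lower level constraint matrix, which is assumed to have full column rank. In fixed dimensions, the invariant is small with high probability for random and randomly perturbed matrices. For such a matrix, and for all choices of the remaining data, the number of nodes is polylogarithmic in the magnitude of the matrix entries. A variant, the diced watermelon algorithm, solves these instances in time $f\cdot L^{3\rho+O(1)}$. Here $L$ is the input length, $\rho$ is at most the total number of variables, and $f$ depends on the dimensions, the noise level, and the failure probability. Previous polynomial bounds in fixed dimension cover all matrices, but their exponents are at least exponential in the number of lower level variables. Under the randomized exponential time hypothesis, an exponent linear in the dimension is necessary even for two-sided constraints with uniformly random coefficients.

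**Key words.** bilevel optimization, branch and bound, smoothed analysis, geometry of numbers

**AMS subject classifications.** 90C10, 90C60, 11H06

## 1. Introduction.

We study the work needed to solve the bilevel integer linear programming (BILP) problem

$$\max_{x,y}\ c^\top x+d_1^\top y \tag{1.1}$$

$$\text{s.t. } A_1x+B_1y\le b_1,\quad x\in\mathbb Z^{n_1}, \tag{1.2}$$

$$y\in\arg\max_{\tilde y}\{d_2^\top\tilde y: A_2x+B_2\tilde y\le b_2;\ \tilde y\in\mathbb Z^{n_2}\}. \tag{1.3}$$

The upper level data are rational. The lower level has integer data and $m_2$ constraints. No variable is assumed to be bounded.

Wang and Xu [23, Theorems 6.3 and 6.4] showed that their watermelon algorithm always stops and correctly reports an optimal solution, infeasibility, or unboundedness. Their proof uses Dickson's lemma and does not estimate the size of the search tree.

Suppose that $B_2$ has full column rank and entries of absolute value at most $\Delta$. Let $L$ be the binary length of the instance together with $\Delta$, and put

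$$\ell=1+\lceil\log_2\Delta\rceil,\qquad \rho=\operatorname{rank}[A_2\ B_2]\le\min\{m_2,\ n_1+n_2\}.$$

We associate with $B_2$ an integer $\kappa$, its *crowding number*, and prove four results.

1. The unmodified watermelon algorithm creates at most $(Cm_2\ell\kappa)^{(n_2+2)\rho}$ nodes, where $C$ depends only on $n_2$ (Theorem 6.1).
2. A variant solves the instance in time $f(m_2,n_1)(\ell\kappa)^{\rho+1}L^{O(1)}$ (Theorem 6.2).
3. For fixed dimensions and noise level, a random or randomly perturbed matrix has $\kappa=O(\ell^2/\varepsilon^2)$ with probability at least $1-\varepsilon$. The running time of the variant then has degree $3\rho+O(1)$ in $L$ (Theorem 6.3).
4. Under the randomized exponential time hypothesis, no algorithm has degree sublinear in the dimension on this class (Theorem 7.1).

Only the rows of $B_2$ are random, and they may be used in equations and two-sided constraints. All other data, including $d_2$, may be chosen by an adversary who has seen $B_2$.

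## 2. Literature review.

The watermelon algorithm branches on directions that improve the lower level solution. Such directions also yield the cuts of Fischetti et al. [10] and were studied further by Battista and Ralphs [3].

Köppe, Queyranne, and Ryan [15] proved that bounded BILP instances are solvable in polynomial time when $n_1+n_2$ is fixed. Sugishita and Carvalho [22] removed the boundedness assumption and placed the general decision problem in $\Sigma_2^p$. Both polynomial algorithms rest on the parametric integer programming method of Kannan [14] and Eisenbrand and Shmonin [9]. For $n$ variables, the bound on the number of regions in [9] has the product of the first $n$ flatness constants in its exponent, and this product is at least $n!$. Bach et al. [1] discussed this doubly exponential behavior and avoided it for forall-exist statements with $m$ constraints, at the cost of a pseudopolynomial running time $(m\Delta)^{O(m^2)}$. We borrow their device of counting the cells of an axis-parallel arrangement.

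Typical matrices have been studied for single level problems. Yao and Knuth [24] showed that the average sum of the partial quotients of a fraction is polylogarithmic in its denominator. This is the planar prototype of the phenomenon used here. Pataki and Tural [18] showed that random integer programs with large coefficients become easy after basis reduction. Bárány and Scarf [2] studied test sets of generic matrices, whereas we allow opposite rows and an arbitrary objective. Our random model is a discrete version of the bounded density model [4] of smoothed analysis [21].

Several of our tools also have earlier sources. The crowding number is related to the figure of merit of lattice rules [17]. Lemma 4.5 is a discrete, one-sided analogue of Siegel's mean value theorem [20]. Geometric grids of slack values appear in [7], and averages of congruent lattice points in [8]. The reduction in section 7 passes through the $k$-SUM problem, whose hardness is due to Pătraşcu and Williams [19].

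## 3. Prerequisite.

We write $B=B_2$, $d=d_2$, $m=m_2$, and $n=n_2$. In sections 3 to 7, $B_j$ denotes the $j$th row of $B$. Maxima, minima, ceilings, and absolute values of vectors are taken componentwise. The symbol $C_n$ denotes a constant depending only on $n$, and $f(\cdot)$ denotes a function of the listed arguments only. Both may change between occurrences. Exponents written $O(1)$ are absolute constants.

We assume throughout that $B$ has full column rank, so $n\le\rho\le m$. This holds, for example, whenever the lower level requires $\tilde y\ge0$.

The *slack* of a point is $s(x,y)=b_2-A_2x-By$. For $t\in\mathbb Z_+^m$, define

$$Z(t)=\{z\in\mathbb Z^n: Bz\le t,\ d^\top z\ge1\},\qquad \mathcal U=\{t\in\mathbb Z^m_+: Z(t)\neq\emptyset\}.$$

The set $\mathcal U$ is closed upward. An integer point satisfying (1.2) and $s(x,y)\ge0$ is bilevel feasible exactly when $s(x,y)\notin\mathcal U$. Otherwise it is called a *seed*.

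We need only the following description of the watermelon algorithm [23, section 5]. Whenever it branches at a node, it has a seed $(x,y)$ in that node and a vector $t$ minimizing $\sum_jt_j$ subject to $t\in\mathcal U$ and $t\le s(x,y)$. This is true for both of its scoop problems. In particular, $t$ is a minimal element of $\mathcal U$. The algorithm removes the *scoop* $\{s\ge t\}$ by creating $m$ children, the $k$th of which adds the constraints

$$s_j\ge t_j\quad(j<k),\qquad s_k\le t_k-1. \tag{3.1}$$

*Example* 1. Let the upper level require $0\le x\le\Delta$ and $y=0$, and let the lower level be

$$\max\{\tilde y_2:\ \tilde y_1\le x,\ -\tilde y_1+\Delta\tilde y_2\le\Delta-x,\ \tilde y\in\mathbb Z^2\}.$$

All $\Delta+1$ points $(x,0)$ are seeds, with slacks $(x,\Delta-x)$. Every $t\in\mathcal U$ satisfies $t_1+t_2\ge\Delta$, so a scoop removes at most one seed. No incumbent is ever found, and the algorithm branches $\Delta+1$ times. Thus a bound for this algorithm that is polynomial in $\ell$ must exclude some matrices.

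The following invariant detects such matrices. For a lattice $\Lambda\subseteq\mathbb Z^n$ of finite index $D$, let

$$\kappa(\Lambda)=\max\Big\{\#\{u\in\Lambda:|u_j|<r_j\ \forall j\}\ :\ r\in[1,\infty)^n,\ \prod_j r_j\le D\Big\}.$$

A *row basis* is a set $J$ of $n$ linearly independent rows of $B$. We write $B_J$ for the submatrix and $D_J=|\det B_J|\le(n\Delta)^n$. The *crowding number* is

$$\kappa=\kappa(B)=\max_J\kappa(B_J\mathbb Z^n).$$

It satisfies $1\le\kappa\le(3n\Delta)^n$. For a matrix without a row basis, we set $\kappa=1$.

A random matrix $H\in\mathbb Z^{m_0\times n}$ is *$\phi$-smooth* if its rows are independent and there are integers $1\le\Delta_j\le\Delta$ such that row $j$ lies in $[-\Delta_j,\Delta_j]^n$ and takes each value with probability at most $\phi(2\Delta_j+1)^{-n}$. This covers the following kinds of rows, in any combination:

- uniformly random rows, with $\phi=1$;
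- fixed rows with entries in $\{0,\pm1\}$, such as variable bounds, with $\Delta_j=1$ and $\phi=3^n$;
- arbitrary integer rows in $[-\Delta/2,\Delta/2]^n$ plus independent uniform integer noise from $[-\eta\Delta,\eta\Delta]^n$, where $0<\eta\le1/2$, with $\phi=(3/\eta)^n$.

An instance is *built on $H$* if $B$ has full column rank and each of its rows is a row of $H$ or the negative of one. In that case $\kappa(B)\le\kappa(H)$.

We use four known results.

**LEMMA 3.1** (Cook et al. [6]). *Let $U=n(n\Delta)^{n+1}$. If $s\in\mathcal U$, then $\min\{s,U\}\in\mathcal U$.*

Indeed, by [6], a nonempty $Z(s)$ contains a vector with $\|z\|_\infty\le n(n\Delta)^n$.

**LEMMA 3.2** (Lenstra, Lenstra, and Lovász [16]). *Let $\|v\|=\|Gv\|_\infty$, where $G$ is rational and nonsingular, and let $c_n=2^{n^2}$. One can compute in polynomial time a basis $w^1,\dots,w^n$ of $\mathbb Z^n$ such that $|\alpha_i|\,\|w^i\|\le c_n\|\sum_k\alpha_kw^k\|$ for all $\alpha\in\mathbb R^n$ and all $i$.*

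This follows from Cramer's rule and Hadamard's inequality, since a reduced basis has orthogonality defect at most $2^{n(n-1)/4}$.

**LEMMA 3.3** (Frank and Tardos [11]). *Given $g\in\mathbb Q^n$ and a positive integer $M$, one can compute in polynomial time $\tilde g\in\mathbb Z^n$ with $\|\tilde g\|_\infty\le2^{4n^3}M^{n(n+2)}$ such that $g^\top v$ and $\tilde g^\top v$ have the same sign for all $v\in\mathbb Z^n$ with $\|v\|_1<M$.*

**LEMMA 3.4** (Eisenbrand and Shmonin [9]). *Fix $p$ and $n$. Given $G\in\mathbb Z^{p\times n}$ with $\{\alpha\in\mathbb R^n:G\alpha\le0\}=\{0\}$, one can compute in polynomial time rational polyhedra $P_i\subseteq\mathbb R^{p+l}$, where $l\le f(p,n)$, with the following property. For $\beta\in\mathbb Z^p$, the system $G\alpha\le\beta$ has no integer solution if and only if $(\beta,w)\in P_i$ for some $i$ and some $w\in\mathbb Z^l$.*

This is [9, Theorem 4.1] in the form used to prove [9, Theorem 4.2]. That theorem partitions the right-hand sides admitting a real solution into integer projections of partially open polyhedra. On each part it supplies a bounded list of candidate solutions, obtained by rounding affine functions of $\beta$. One introduces integer variables for the roundings and selects a violated row for each candidate. The remaining right-hand sides are described by Fourier–Motzkin elimination. Strict inequalities can be replaced by weak ones because all variables are integral.

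Finally, an integer linear program (ILP) with $p$ variables and length $L$ can be solved in time $f(p)L^{O(1)}$ [13], and $h$ hyperplanes divide an affine space of dimension $\rho$ into at most $(h+1)^\rho$ open cells.

## 4. Motivation.

If an improving direction is long, we try to split it into two integer vectors that are nearly parallel to it. One of them still improves the lower level objective, and it needs less slack. A small crowding number makes such a split possible, so only short directions matter near the boundary of $\mathcal U$. The next two subsections make this precise, and the third estimates $\kappa$.

### 4.1. Splitting an improving direction.

We call $r\in[1,\infty)^m$ *small* if $\prod_{j\in J}r_j<D_J$ for some row basis $J$.

**LEMMA 4.1.** *Let $N>n^n\kappa$ be an integer, and suppose that $r\in[1,\infty)^m$ is not small. For every $z\in\mathbb Z^n$ there are $h\in\mathbb Z^n$ and $\theta\in[1/N,1-1/N]$ such that $|B_j(h-\theta z)|<r_j$ for all $j$.*

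*Proof.* Choose $J$ to maximize $D_J/\prod_{j\in J}r_j$. By Cramer's rule, each row $B_i/r_i$ is a combination of the rows $B_j/r_j$, $j\in J$, with coefficients in $[-1,1]$. Hence, for all $v$,

$$\max_i |B_iv|/r_i\le n\max_{j\in J}|B_jv|/r_j. \tag{4.1}$$

Since $\prod_{j\in J}r_j\ge D_J\ge1$, there are numbers $r'_j\in[1,r_j]$, $j\in J$, with product $D_J$. The set

$$P=\{v\in\mathbb R^n:|B_jv|<r_j'/(2n)\ \ \forall j\in J\}$$

has volume $n^{-n}$. A difference $v$ of two points of $P$ satisfies $|B_jv|<r'_j$ on $J$. Therefore each coset of $\mathbb Z^n$ meets $P$ in at most $\kappa$ points, and the image of $P$ in $\mathbb R^n/\mathbb Z^n$ has measure at least $1/(n^n\kappa)>1/N$.

Two of the translates $(i/N)z+P$, $0\le i<N$, must then meet modulo $\mathbb Z^n$. This gives an integer vector $h=\theta z+p-p'$ with $p,p'\in P$ and $\theta\in[1/N,1-1/N]$. Apply (4.1) to $p-p'$. ∎

For an integer $N\ge2$, a vector $t\in\mathbb Z^m_+$, and $z\in Z(t)$, define

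$$t^-=\Big\lceil\Big(1-\frac1{2N}\Big)t\Big\rceil,\qquad r(t,z)=\max\Big\{1,\frac{2t-Bz}{2N}\Big\}.$$

Because $Bz\le t$ and $t\ge0$, we have

$$|Bz|\le2t-Bz\le 2N\,r(t,z). \tag{4.2}$$

**LEMMA 4.2.** *If $N>n^n\kappa$ and $t^-\notin\mathcal U$, then $r(t,z)$ is small for every $z\in Z(t)$.*

*Proof.* Suppose that $r=r(t,z)$ is not small, and take $h$ from Lemma 4.1. The integers $d^\top h$ and $d^\top(z-h)$ have a positive sum. Hence some $g\in\{h,z-h\}$ has $d^\top g\ge1$. Moreover, $B_jg<\tau B_jz+r_j$ for all $j$, with some $\tau\in[1/N,1-1/N]$.

If $r_j=1$, then $B_jg<\tau t_j+1\le t_j^-+1$, so $B_jg\le t_j^-$. Otherwise,

$$B_jg<\Big(\tau-\frac1{2N}\Big)B_jz+\frac{t_j}N\le\Big(\tau+\frac1{2N}\Big)t_j\le t_j^-.$$

Thus $g\in Z(t^-)$, a contradiction. ∎

### 4.2. Describing the seeds in a small range of slacks.

Lemma 4.2 allows us to cover $Z(t)$ by a few sets, each of which has small coordinates in a suitable lattice basis. The procedure $\mathrm{Cover}(t,N)$ does the following for each coset $\Gamma$ of $m\mathbb Z^n$ in $\mathbb Z^n$ that meets $Z(t)$.

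1. For $j=1,\dots,m$, compute a minimizer $z^j$ of $B_jz$ over $Z(t)\cap\Gamma$.
2. Put $\bar z=\frac1m\sum_jz^j$ and $r=r(t,\bar z)$. Note that $\bar z$ is integral, so $\bar z\in Z(t)$.
3. Find a row basis $J$ with $\prod_{j\in J}r_j<D_J$.
4. Apply Lemma 3.2 to the norm $\|v\|=\max_{j\in J}|B_jv|/r_j$, and output the matrix $W_\Gamma$ whose columns are the resulting basis.

The procedure *fails* if a minimizer does not exist, if there is no such $J$, or if a column of $W_\Gamma$ has norm below $1/N$. Put $R=2c_nmN^2$ and $\mathcal A=[-R,R]^n\cap\mathbb Z^n$.

**LEMMA 4.3.** *If $\mathrm{Cover}(t,N)$ does not fail, then $Z(t)\subseteq\bigcup_\Gamma W_\Gamma\mathcal A$. If $N>n^n\kappa$ and $t^-\notin\mathcal U$, then it does not fail.*

*Proof.* Let $z\in Z(t)\cap\Gamma$. All the numbers $2t_j-B_jz^i$ are nonnegative, so (4.2) gives

$$|B_jz|\le2t_j-B_jz^j\le m(2t_j-B_j\bar z)\le2mNr_j.$$

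Thus $\|z\|\le2mN$. By Lemma 3.2, the coordinates of $z$ in the basis $W_\Gamma$ have absolute value at most $c_n\cdot2mN\cdot N=R$.

Now let $N>n^n\kappa$ and $t^-\notin\mathcal U$. By Lemma 4.2 and (4.2), each $z\in Z(t)$ has a row basis $J$ with $|B_jz|<2ND_J$ for all $j\in J$. Hence $Z(t)$ is finite, and the minimizers exist. Lemma 4.2 applied to $\bar z$ provides the required $J$. Finally, a nonzero integer vector $v$ with $\|v\|<1/\kappa$ would give $\kappa+1$ points $0,v,\dots,\kappa v$ of norm less than $1$. This contradicts the definition of $\kappa$, so all columns have norm at least $1/\kappa\ge1/N$. ∎

The coefficients of $BW_\Gamma$ may still be very long. However, only the order that each row induces on $\mathcal A$ matters, so we can shorten the rows before applying Lemma 3.4. By a *piece* we mean a set

$$\{s\in\mathbb Z^m:(s,w)\in P\text{ for some }w\in\mathbb Z^l\},$$

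where $P$ is a rational polyhedron and $l\le f(m)$.

**LEMMA 4.4.** *Let $W$ be unimodular. The set*

$$\mathcal E(W)=\{s\in\mathbb Z^m:\text{ no }\alpha\in\mathcal A\text{ satisfies }d^\top W\alpha\ge1\text{ and }BW\alpha\le s\}$$

*is a union of at most $(\log_2 2R)^{f(m)}$ pieces. They can be computed in time $(\log_2 2R)^{f(m)}$ times a polynomial of absolute degree in the length of $(B,d,W)$.*

*Proof.* Put $G_0=-d^\top W$ and $G_j=B_jW$. Apply Lemma 3.3 with $M=2nR+1$ to each of these rows. The resulting row $\tilde G_j$ induces the same weak order on $\mathcal A$ as $G_j$, and it has at most $C_n\log_2 2R$ bits.

We claim that $s\in\mathcal E(W)$ if and only if there are $I\subseteq\{1,\dots,m\}$ and points $\alpha^j\in\mathcal A$, $j\in I$, such that

$$G_j\alpha^j\ge s_j+1\quad(j\in I) \tag{4.3}$$

and the following system has no solution $\alpha$:

$$\alpha\in\mathcal A,\qquad\tilde G_0\alpha\le-1,\qquad\tilde G_j\alpha\le\tilde G_j\alpha^j-1\quad(j\in I). \tag{4.4}$$

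Under (4.3), any $\alpha$ witnessing $s\notin\mathcal E(W)$ solves (4.4). This proves the "if" direction. Conversely, let $s\in\mathcal E(W)$. Let $I$ consist of those $j$ for which $G_j$ exceeds $s_j$ somewhere on $\mathcal A$, and let $\alpha^j$ attain the smallest such value. Every solution of (4.4) would then satisfy $G_0\alpha\le-1$ and $G_j\alpha\le s_j$ for $j=1,\dots,m$. Hence there is no solution.

For each of the $2^m$ sets $I$, apply Lemma 3.4 to the matrix of (4.4), including the bounds that define $\mathcal A$. Its length is at most $f(m)\log_2 2R$. Substitute the right-hand side of (4.4), which is affine in the $\alpha^j$, and add (4.3) and $\alpha^j\in\mathcal A$. With the $\alpha^j$ as further integer variables, this gives the required pieces. ∎

### 4.3. The crowding number of a random matrix.

In this subsection, $G$ is an $n\times n$ matrix whose columns are independent and uniform on $Q\cap\mathbb Z^n$, where $Q=\prod_j[-\Delta_j,\Delta_j]$ with integers $1\le\Delta_j\le\Delta$.

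**LEMMA 4.5.** *Let $u^1,\dots,u^k\in\mathbb Z^n$ be linearly independent, and let $Y\ge1$. The probability that $Y/2<|\det G|\le Y$ and that $u^1,\dots,u^k$ are part of a basis of $G\mathbb Z^n$ is at most $C_nY^{-k}$.*

*Proof.* Fix a lattice $\Lambda$ of index $D$ that occurs as $G\mathbb Z^n$. Then $\Lambda\cap Q$ is full dimensional, and Blichfeldt's inequality [5] gives

$$|\Lambda\cap Q|\le n!\operatorname{vol}(Q)/D+n.$$

The box $Q$ contains the cross-polytope spanned by a basis of $\Lambda$, so $n!\operatorname{vol}(Q)/D\ge2^n\ge n$. Since $|\mathbb Z^n\cap Q|\ge\operatorname{vol}(Q)$, we obtain

$$\Pr[G\mathbb Z^n=\Lambda]\le(2\,n!/D)^n. \tag{4.5}$$

By the Hermite normal form, for $q\ge1$ the number of sublattices of $\mathbb Z^q$ of index at most $X$ is

$$\sum_{a_1\cdots a_q\le X}a_1^{q-1}a_2^{q-2}\cdots a_q^0\le X^q\prod_{i=2}^q\zeta(i)\le3X^q.$$

Here we summed over $a_1$ first, and $\zeta$ is the Riemann zeta function. The final bound also holds for $q=0$.

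To count the lattices in which $u^1,\dots,u^k$ are part of a basis, apply a unimodular map so that these vectors generate $\Lambda_0\times\{0\}$, where $\Lambda_0\subseteq\mathbb Z^k$ has some index $\gamma$. Such a lattice of index at most $Y$ is determined by its projection $\Lambda'\subseteq\mathbb Z^{n-k}$, which has index at most $Y/\gamma$, and by a homomorphism $\Lambda'\to\mathbb Z^k/\Lambda_0$. There are at most $3(Y/\gamma)^{n-k}\gamma^{n-k}=3Y^{n-k}$ possibilities. Multiply this by (4.5) with $D>Y/2$. ∎

**LEMMA 4.6.** *For every $K\ge1$, we have $\Pr[\kappa(G)>K]\le C_n\ell/\sqrt K$.*

*Proof.* We may assume $K\ge\ell$ and $K\ge(1+4c_n)^n$, since otherwise the bound is trivial.

Suppose that $\kappa(G)>K$. Then $G$ is nonsingular. Let $Y$ be the power of two with $Y/2<|\det G|\le Y$. Enlarging a box that attains $\kappa(G)$, we find powers of two $r_1,\dots,r_n\ge1$ with $\prod_jr_j=2^nY$ such that the unit ball of $\|u\|=\max_j|u_j|/r_j$ contains more than $K$ points of $G\mathbb Z^n$. Each of $Y,r_1,\dots,r_n$ has at most $C_n\ell$ possible values.

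Take a basis $u^1,\dots,u^n$ of $G\mathbb Z^n$ as in Lemma 3.2, ordered by increasing norm. Let $u^1,\dots,u^k$ be its vectors of norm at most $1$. For $i\le k$, choose $\mu_i=2^{-a_i}$ with $a_i\in\mathbb Z_+$ and $\mu_i/2<\|u^i\|\le\mu_i$. Put $a=\sum_{i\le k}a_i$. Lemma 3.2 yields

$$K<\prod_{i=1}^n\Big(1+\frac{2c_n}{\|u^i\|}\Big)\le(1+4c_n)^n2^a. \tag{4.6}$$

In particular, $k\ge1$. Since $u^1$ is a nonzero integer vector, some index $j_0$ satisfies $\mu_1r_{j_0}\ge1$.

We take a union bound over these data. Define $F(v)=\prod_{i\le k}\max\{1/v,\mu_i\}$ for $v\ge1$. For fixed $(Y,k,\mu,r)$, the number of integer tuples with $\|u^i\|\le\mu_i$ is at most

$$\prod_{i\le k}\prod_j3\max\{1,\mu_ir_j\}=3^{nk}(2^nY)^k\prod_jF(r_j).$$

By Lemma 4.5, these tuples contribute at most $C_n\prod_jF(r_j)$ to the probability.

If $\mu_1v\ge1$, then $F(v)=2^{-a}$, and otherwise $F(v)\le1/v$. By (4.6) and $K\ge\ell$, the sum of $F(r_j)$ over all possible values of $r_j$ is at most

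$$2+C_n\ell2^{-a}\le C_n.$$

The coordinate $r_{j_0}$ is determined by $Y$ and the other coordinates, and $F(r_{j_0})=2^{-a}$. Summing over $j_0$ and $r$ therefore gives at most $C_n2^{-a}$.

There are at most $n(a+1)^n$ choices of $(k,\mu)$ for each $a$. Summing over them and over $Y$ gives

$$\Pr[\kappa(G)>K]\le C_n\ell\sum_{a:\ 2^a>K/(1+4c_n)^n}(a+1)^n2^{-a}\le C_n\ell/\sqrt K.\qquad∎$$

## 5. The diced watermelon algorithm for BILP.

The algorithm cuts the slack space into boxes, which we call *dice*. A die is either contained in one scoop or handled by the method of section 4.2. The crowding number need not be known, because the parameter $N$ is found by doubling.

**Step 0 (Initialization):** Set $N=2$, and take $U$ from Lemma 3.1.

**Step 1 (Dicing):** Put $v_0=U$ and $v_{i+1}=v_i^--1$, stopping when $v_i=0$. Partition $\mathbb Z_+$ into the intervals $[v_0^-,\infty)$ and $[v_i^-,v_i]$, $i\ge1$, with labels $v_0$ and $v_i$, respectively. A die is a product of $m$ such intervals. If $t$ is its vector of labels, then its lower corner is $t^-$. List the dice that meet the affine space

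$$\mathcal S=\{s(x,y):x\in\mathbb R^{n_1},\ y\in\mathbb R^n\}.$$

To do so, choose intervals one coordinate at a time and test each partial choice by linear programming.

**Step 2 (Scooping):** Discard every die with $t^-\in\mathcal U$.

**Step 3 (Covering):** Run $\mathrm{Cover}(t,N)$ for every remaining die. If a call fails, double $N$ and go to Step 1.

**Step 4 (Description):** For each remaining die, write each of its sets $\mathcal E(W_\Gamma)$ as a union of pieces by Lemma 4.4. For every choice of one piece per matrix $W_\Gamma$, form the ILP that maximizes (1.1) over integer $(x,y)$ satisfying (1.2), with $s(x,y)$ in the die and in all chosen pieces. If $Z(t)=\emptyset$, there is one ILP and it involves no pieces.

**Step 5 (Optimization):** Solve these ILPs. If one is unbounded, report that the BILP is unbounded. If none is feasible, report that the BILP is infeasible. Otherwise return the best solution found.

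## 6. Proofs of complexity and correctness.

We begin with the algorithm of Wang and Xu, whose output is correct by [23, Theorem 6.4].

**THEOREM 6.1.** *On every BILP instance in which $B$ has full column rank, the watermelon algorithm creates at most $(C_nm\ell\kappa)^{(n+2)\rho}$ nodes, however nodes are selected and ties are broken.*

*Proof.* Put $N=n^n\kappa+1$ and

$$T=\{z\in\mathbb Z^n:\max\{1,|Bz|/(2N)\}\text{ is small}\}.$$

Let $z\in T$, put $r=\max\{1,|Bz|/(2N)\}$, and take $J$ with $\prod_{j\in J}r_j<D_J$. For $j\in J$, let $e_j=\lfloor\log_2r_j\rfloor$. There are at most $C_n(m\ell)^n$ possible pairs $(J,e)$, and $|B_jz|<4N2^{e_j}$ on $J$. These bounds define a box that is covered by $(8N)^n$ half-open boxes with side lengths $2^{e_j}$. Since $\prod_{j\in J}2^{e_j}<D_J$, taking differences shows that each of them contains at most $\kappa$ points of $B_J\mathbb Z^n$. Consequently,

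$$|T|\le C_n(m\ell)^n\kappa^{n+1}.$$

Let $t$ be a minimal element of $\mathcal U$, and take $z\in Z(t)$. Minimality gives $t=\max\{Bz,0\}$, so $2t-Bz=|Bz|$. If $t^-=t$, then every $t_j<2N$. Otherwise $t^-\notin\mathcal U$, and Lemma 4.2 gives $z\in T$. In both cases,

$$t_j\in V_j:=\{0,\dots,2N-1\}\cup\{B_jz:z\in T\}\qquad\text{for all }j.$$

Consider the hyperplanes $s_j=v-\frac12$ with $v\in V_j$. Their number $h$ satisfies $h+1\le C_n(m\ell\kappa)^{n+1}$. We claim that they separate the slacks of the seeds used at any two distinct branching nodes.

If one node is an ancestor of the other and uses the vector $t$, then its seed satisfies $s\ge t$, while the other seed satisfies $s_k\le t_k-1$ for some $k$. Otherwise, the two nodes descend from children $k<k'$ of their last common ancestor. Let $t$ be the vector used at that ancestor. By (3.1), one seed has $s_k\le t_k-1$ and the other has $s_k\ge t_k$. This proves the claim.

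All slacks lie in $\mathcal S$, which has dimension $\rho$. Hence there are at most $(h+1)^\rho$ branching nodes and at most $1+m(h+1)^\rho$ nodes in total. ∎

**THEOREM 6.2.** *On every BILP instance in which $B$ has full column rank, the diced watermelon algorithm returns an optimal solution or correctly reports infeasibility or unboundedness. It solves at most $f(m)(\ell\kappa)^{\rho+1}$ ILPs, each with at most $n_1+f(m)$ variables, and runs in time*

$$f(m,n_1)(\ell\kappa)^{\rho+1}L^{O(1)}.$$

*Proof.* By Lemma 4.3, Step 3 succeeds once $N>n^n\kappa$. Thus $N\le2n^n\kappa$ throughout.

Proof of correctness: A discarded die contains only integer vectors in $\mathcal U$, since $\mathcal U$ is closed upward. Let $s$ be an integer vector in a remaining die with label $t$. If $s\notin\mathcal U$, then $s$ belongs to every $\mathcal E(W_\Gamma)$. If $s\in\mathcal U$, then Lemma 3.1 provides $z\in Z(\min\{s,U\})\subseteq Z(t)$. By Lemma 4.3, $z\in W_\Gamma\mathcal A$ for some $\Gamma$, so $s\notin\mathcal E(W_\Gamma)$.

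Therefore the feasible sets of the ILPs in Step 4, projected onto $(x,y)$, have exactly the bilevel feasible set as their union. There are finitely many of these ILPs and their data are rational, so Step 5 is correct.

Proof of the bounds: Since $v_{i+1}<(1-1/(2N))v_i$, there are at most $2+2N\ln U\le C_nN\ell$ intervals. Distinct dice are separated by hyperplanes $s_j=v_i+\frac12$. Hence at most $(C_nmN\ell)^\rho$ dice meet $\mathcal S$. The same bound holds for the feasible partial choices of any given length, so Step 1 solves at most $f(m)(N\ell)^{\rho+1}$ linear programs.

Steps 2 and 3 solve at most $f(m)$ ILPs per die, each in $n$ variables. Because $\log N\le C_n\ell$, their data and the matrices $W_\Gamma$ have length at most $f(m)L^{O(1)}$. Each die has at most $m^n$ matrices $W_\Gamma$. Thus Step 4 produces at most $(\log_2 2R)^{f(m)}$ ILPs per die, each with at most $n_1+f(m)$ variables and length at most $(\log_2 2R)^{f(m)}L^{O(1)}$.

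Since $R=2c_nmN^2$, any power of $\log_2 2R$ whose exponent depends only on $m$ is at most $f(m)N$. Summing over the dice and over the successive values of $N$ proves both bounds. ∎

**THEOREM 6.3.** *Let $H\in\mathbb Z^{m_0\times n}$ be $\phi$-smooth, and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$,*

$$\kappa(H)\le C_n(m_0\phi)^{2n}(\ell/\varepsilon)^2, \tag{6.1}$$

*and the following statements hold simultaneously for all BILP instances built on $H$.*

(a) *The watermelon algorithm creates at most $f(m_0,m,\phi)\,(\ell/\varepsilon)^{3(n+2)\rho}$ nodes.*

(b) *The diced watermelon algorithm runs in time $f(m_0,m,n_1,\phi)\,(\ell/\varepsilon)^{3\rho+3}L^{O(1)}$.*

*Proof.* Any $n$ rows of $H$ take each joint value with at most $\phi^n$ times its uniform probability. Lemma 4.6 and a union bound give

$$\Pr[\kappa(H)>K]\le C_n(m_0\phi)^n\ell/\sqrt K,$$

which implies (6.1). Every instance built on $H$ has $\kappa(B)\le\kappa(H)$. Statements (a) and (b) now follow from Theorems 6.1 and 6.2, since $n\le\rho\le m$. ∎

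## 7. A matching lower bound.

Let $n$ be even. For $H\in\mathbb Z^{n\times n}$, let $\mathcal I(H)$ be the class of instances with $n_1=3n/2$ in which $B$ consists of the rows of $H$ and of $-H$. Here $\rho\le2n$. If $H$ is uniform with entries in $[-\Delta,\Delta]$, the Schwartz–Zippel lemma shows that $\det H$ takes any given value with probability at most $n/(2\Delta+1)$. Hence, for fixed $n$ and large $\Delta$, Theorem 6.3 gives running time $O(L^{6n+O(1)})$ on $\mathcal I(H)$ for most $H$. We show that this exponent is optimal up to a constant factor.

The randomized exponential time hypothesis states that, for some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT with $v$ variables in time $O(2^{\delta_0v})$. By the sparsification lemma [12] and the standard reduction to subset sum, it implies the following. For some $\delta>0$, no such algorithm decides subset sum with $\nu$ nonnegative integers below $2^\nu$ in time $O(2^{\delta\nu})$.

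**THEOREM 7.1.** *Assume the randomized exponential time hypothesis. There is a constant $\gamma>0$ such that, for every sufficiently large even $n$, no algorithm that correctly decides BILP feasibility has the following property: for all large $\Delta$ and at least half of the integer matrices $H\in[-\Delta,\Delta]^{n\times n}$, it runs in time at most $f(n)L^{\gamma n}$ on all of $\mathcal I(H)$.*

*Proof.* Let $n=2k$, and take a subset sum instance with $\nu$ numbers. Divide the numbers into $k$ groups of size at most $\lceil\nu/k\rceil$. List the subset sums of group $i$ as $w_{i,0},\dots,w_{i,q}$, with repetitions if necessary, where $q+1=2^{\lceil\nu/k\rceil}$. All of them lie in $[0,S]$, where $S=\nu2^\nu$. Put

$$\kappa_0=2^{3\nu},\qquad M=8\kappa_0^nS,\qquad E=M^{qk},\qquad X=\kappa_0^nE,\qquad\Delta=10nX.$$

*The upper level.* The vector $x$ consists of $k$ integer triples

$$(\xi_i,\eta_i,w_i)\in\operatorname{conv}\{(M^p,M^{q-p},w_{i,p}):0\le p\le q\},$$

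and $\sum_iw_i$ must equal the target. Write $\pi(x)=\prod_i\xi_i\eta_i$. If the subset sum instance is solvable, then some such $x$ has $\pi(x)=E$.

Conversely, suppose that some such $x$ has $\pi(x)\le2X$. The Cauchy–Schwarz inequality gives $\xi_i\eta_i\ge M^q$ for every $i$, so $\xi_i\eta_i\le2\kappa_0^nM^q$ for every $i$. If $\lambda$ is a vector of convex weights for the $i$th triple, then

$$2\kappa_0^n\ge\sum_{p,p'}\lambda_p\lambda_{p'}M^{p-p'}\ge\frac M2\Big(1-\sum_p\lambda_p^2\Big)\ge\frac M2\big(1-\max_p\lambda_p\big).$$

Thus some $\lambda_p\ge1-1/(2S)$, and $|w_i-w_{i,p}|\le1/2$. By integrality, $w_i=w_{i,p}$. Hence the subset sum instance is solvable.

*The lower level.* Draw $H$ uniformly with entries in $[-\Delta,\Delta]$, and put $D=|\det H|$. If $D<X$, answer "no." This happens with probability at most $2Xn/(2\Delta+1)\le1/10$. Otherwise put $g=\lfloor D/X\rfloor$, so that $gX\le D<2gX$, and define

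$$\sigma(x)=(g\xi_1,\eta_1,\xi_2,\eta_2,\dots,\xi_k,\eta_k).$$

The lower level constraints are $-\sigma(x)\le H\tilde y\le\sigma(x)$. By Cramer's rule, their solutions satisfy $\|\tilde y\|_\infty\le n!\,\Delta^{n-1}gM^q$. Let $\Theta$ be twice this bound plus one, and take $d=(1,\Theta,\dots,\Theta^{n-1})$. Then $d^\top\tilde y\ne0$ for every nonzero integer solution. Add the upper level constraint $y=0$. By symmetry, $y=0$ is lower level optimal exactly when it is the only integer solution.

If $(x,0)$ is bilevel feasible, Minkowski's convex body theorem gives $g\pi(x)<D$. Thus $\pi(x)<2X$, and the subset sum instance is solvable.

Conversely, suppose that it is solvable and that $\kappa(H)\le\kappa_0$. Take $x$ with $\pi(x)=E$. The radii $r=\kappa_0\sigma(x)$ are at least $1$ and have product $gX\le D$. A nonzero lower level solution $\tilde y$ would put the $2\kappa_0-1$ points $iH\tilde y$, $|i|<\kappa_0$, in the open box with these radii. This is impossible, so $(x,0)$ is bilevel feasible.

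*The running time.* We have $\ell\le C_nq\nu$, so Lemma 4.6 gives $\Pr[\kappa(H)>\kappa_0]\le1/10$ for large $\nu$. The convex hulls lie in $\mathbb R^3$. Hence $L$ and the construction time are at most $C_n(q\nu)^{c_0}$ for an absolute constant $c_0$.

Run the supposed algorithm for $f(n)L^{\gamma n}$ steps, and answer "yes" only if it reports feasibility. An unsolvable instance is never accepted. A solvable one is accepted with probability at least $\frac12-\frac1{10}-\frac1{10}$, which repetition amplifies. Take $\gamma=\delta/(4c_0)$ and $k\ge2c_0/\delta$. Since $q<2^{\nu/k+1}$, the total time is at most $2^{\delta\nu/2}$ times a polynomial in $\nu$. This contradicts the hypothesis. ∎

## 8. Comparison with previous algorithms.

Table 1 compares the guarantees when $n_1$, $n_2$, $m_2$, $m_0$, $\phi$, and $\varepsilon$ are fixed. The number of upper level constraints is unrestricted.

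TABLE 1. *Guarantees in fixed dimension.*

| Algorithm | Lower level matrices | Guarantee |
|---|---|---|
| Watermelon, as analyzed in [23] | all | finitely many nodes |
| Parametric method [9, 15, 22] | all | polynomial time; the known exponent is at least exponential in $n_2$ |
| Watermelon, Theorem 6.1 | all of full column rank | $O((\ell\kappa)^{(n_2+2)\rho})$ nodes |
| Watermelon, Theorem 6.3(a) | built on a $\phi$-smooth matrix, with probability $1-\varepsilon$ | $O(\ell^{3(n_2+2)\rho})$ nodes |
| Diced watermelon, Theorem 6.3(b) | built on a $\phi$-smooth matrix, with probability $1-\varepsilon$ | time $O(L^{3\rho+O(1)})$ |

The diced algorithm also calls the method of [9], but only on matrices with $O(\log 2\kappa)$ bits. For most matrices, the large exponent of that method therefore applies to $\log\ell$ rather than to $\ell$.

Both watermelon algorithms remain exact on the exceptional matrices, and only their efficiency depends on $\kappa$. We do not improve the worst-case exponent over all matrices. The factor $f$ in Theorem 6.2 also grows quickly with $m_2$, whereas the algorithms of [15, 22] and the node bound of Theorem 6.1 are polynomial in $m_2$ for a fixed number of variables.

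## 9. Conclusions.

For lower level matrices of full column rank, we have strengthened the finite termination theorem of Wang and Xu to a node bound governed by the crowding number. In fixed dimensions, this bound is polylogarithmic in the coefficients for most matrices, uniformly over all other data. On the same matrices, dicing the slack space gives a running time whose exponent is linear in the dimension, which is optimal up to a constant factor under the randomized exponential time hypothesis. It remains open whether the unmodified algorithm also has a linear exponent on most matrices. The practical value of dicing has not been tested.

## REFERENCES

[1] E. Bach, F. Eisenbrand, T. Rothvoss, and R. Weismantel, *Forall-exist statements in pseudopolynomial time*, arXiv:2311.07214, 2023.

[2] I. Bárány and H. Scarf, *Matrices with identical sets of neighbors*, Math. Oper. Res., 23 (1998), pp. 863–873.

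[3] F. Battista and T. K. Ralphs, *Improving directions in mixed integer bilevel linear optimization*, arXiv:2511.03566, 2025.

[4] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[5] H. F. Blichfeldt, *Notes on geometry of numbers*, Bull. Amer. Math. Soc., 27 (1921), pp. 150–153.

[6] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Program., 34 (1986), pp. 251–264.

[7] W. Cook, M. Hartmann, R. Kannan, and C. McDiarmid, *On integer points in polyhedra*, Combinatorica, 12 (1992), pp. 27–37.

[8] D. Dadush, F. Eisenbrand, and T. Rothvoss, *From approximate to exact integer programming*, in Proceedings of IPCO, 2023.

[9] F. Eisenbrand and G. Shmonin, *Parametric integer programming in fixed dimension*, Math. Oper. Res., 33 (2008), pp. 839–850. Theorem numbers refer to arXiv:0801.4336.

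[10] M. Fischetti, I. Ljubić, M. Monaci, and M. Sinnl, *A new general-purpose algorithm for mixed-integer bilevel linear programs*, Oper. Res., 65 (2017), pp. 1615–1637.

[11] A. Frank and É. Tardos, *An application of simultaneous Diophantine approximation in combinatorial optimization*, Combinatorica, 7 (1987), pp. 49–65.

[12] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[13] R. Kannan, *Minkowski's convex body theorem and integer programming*, Math. Oper. Res., 12 (1987), pp. 415–440.

[14] R. Kannan, *Lattice translates of a polytope and the Frobenius problem*, Combinatorica, 12 (1992), pp. 161–177.

[15] M. Köppe, M. Queyranne, and C. T. Ryan, *Parametric integer programming algorithm for bilevel mixed integer programs*, J. Optim. Theory Appl., 146 (2010); arXiv:0907.1298.

[16] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, *Factoring polynomials with rational coefficients*, Math. Ann., 261 (1982), pp. 515–534.

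[17] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*, SIAM, Philadelphia, 1992.

[18] G. Pataki and M. Tural, *Basis reduction, and the complexity of branch-and-bound*, arXiv:0907.2639, 2009.

[19] M. Pătraşcu and R. Williams, *On the possibility of faster SAT algorithms*, in Proceedings of SODA, 2010, pp. 1065–1075.

[20] C. L. Siegel, *A mean value theorem in geometry of numbers*, Ann. of Math., 46 (1945), pp. 340–347.

[21] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[22] N. Sugishita and M. Carvalho, *On the computational complexity of bilevel integer linear programming*, arXiv:2607.15369, 2026.

[23] L. Wang and P. Xu, *The watermelon algorithm for the bilevel integer linear programming problem*, SIAM J. Optim., 27 (2017), pp. 1403–1430.

[24] A. C. Yao and D. E. Knuth, *Analysis of the subtractive algorithm for greatest common divisors*, Proc. Natl. Acad. Sci. USA, 72 (1975), pp. 4720–4722.
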